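# Near-Optimal Sets of Substring Patterns for Linear Regression on Random Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing $k$ substring patterns whose numbers of occurrences jointly give the best least squares fit to numeric values attached to $n$ strings of total length $N$. We assume that the strings have equal length and independent, identically distributed letters. The patterns must be much shorter than the strings and have length at most about $\log_{1/\pi_0} n$, where $\pi_0$ is the least letter probability. The numeric values are arbitrary and may depend on the strings. In this setting we give a randomized algorithm that, for every $k$, finds at most $k$ patterns explaining at least $1-\delta$ times as much variance as the best $k$ patterns, in $O(N)+2^{2^{O(1/\delta^2)}}n$ time. Under the randomized Exponential Time Hypothesis, a doubly exponential dependence on a power of $1/\delta$ is necessary for an alphabet of 64 letters. In the same setting, a form of forward selection reaches the same accuracy with $O(k/\delta)$ patterns.

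## 1 Introduction

The expression of a gene is usually controlled by several transcription factors, each of which recognizes a short word upstream of the gene. Bussemaker, Li and Siggia [1] therefore modeled expression as a linear function of the numbers of occurrences of a few short words. Choosing the words is a combinatorial problem. It is handled in [1], and in later work such as [2, 3], by greedy or stepwise search.

Exact algorithms have concentrated on one or two patterns. When only presence or absence is recorded, the best substring can be found in $O(N)$ time [4], and the best Boolean pair in $O(N^2)$ time [5]. Bannai, Hatano, Inenaga and Takeda [6] found the best single substring for occurrence counts in $O(Nn)$ time. This solves one step of the procedure of [1]. It leaves open how to choose the whole set, and how good the greedy choice is.

For general data, choosing the best $k$ regressors is NP-hard [7] and hard to approximate [8]. Das and Kempe gave algorithms for banded and tree-shaped covariance matrices [9], and guarantees for greedy selection in terms of a submodularity ratio or the least sparse eigenvalue [10]. Substring counts have neither shape, and their sparse eigenvalues are close to zero, because the count of a word is almost the sum of the counts of its one-letter extensions. Kelner et al. [11] handle ill-conditioned Gaussian data of small treewidth by a Haar-type change of basis. They assume a sparse model with independent noise, and bound the prediction error without limiting the output to $k$ regressors.

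In this paper we give what is, to our knowledge, the first approximation scheme for regression with several patterns. The strings are random and the pattern length is bounded as in (1) below. Nothing is assumed about the numeric values or the regression coefficients.

- For fixed $\delta$ and every $k$, a $(1-\delta)$-optimal set of at most $k$ patterns can be found in linear time (Theorem 1).
- Forward selection is $(1-\delta)$-optimal after $O(k/\delta)$ steps, if it may also choose patterns anchored at an end of the string (Theorem 2).
- If occurrences are counted cyclically, the scheme also allows far more candidate patterns than strings (Theorem 3).
- For 64 letters, the exact problem is NP-hard under randomized reductions even on random strings. The doubly exponential dependence on the accuracy is necessary under the randomized Exponential Time Hypothesis (Theorem 4).

The difficulty is that a good model may consist of huge coefficients that nearly cancel. Our main tool, Lemma 3, rewrites any model with small coefficients while replacing each pattern only by a few similar ones. The model can then be cut into nearly orthogonal pieces of bounded size. The other ingredients adapt known ideas: Hoeffding's decomposition [12], the linear relations among counting functions [13], Baker's shifting technique [14], and min-wise hashing [15].

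## 2 Preliminaries

Fix an alphabet $\Sigma$ of size $\sigma\ge2$ and a distribution $\pi$ on it, with least probability $\pi_0>0$ and largest probability $\theta<1$. Implicit constants depend only on $\pi$, and $A$ denotes a sufficiently large such constant, not always the same one. Arithmetic on real numbers, including square roots, has unit cost.

We write $|w|$ for the length of a string, $\varepsilon$ for the empty string, and $\pi(w)$ for the product of the probabilities of the letters of $w$. The set $\Pi$ of *patterns* consists of the nonempty strings of length at most $\ell$, where $\ell\ge2$. The number of possibly overlapping occurrences of $p$ in $s$ is $\psi_p(s)$, and $\psi_\varepsilon(s)=|s|+1$.

The input consists of strings $s_1,\dots,s_n$ of length $L\ge10\ell$ and real values $y_1,\dots,y_n$. Put $N=nL$. For $S\subseteq\Pi$, the residual and explained sums of squares are
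$$RSS(S)=\min_{\beta}\sum_{i=1}^n\Big(y_i-\beta_0-\sum_{p\in S}\beta_p\psi_p(s_i)\Big)^2,\qquad ESS(S)=RSS(\emptyset)-RSS(S).$$

**Definition 1 ($k$-Pattern Linear Regression).** Given the input and an integer $1\le k\le|\Pi|$, find $S\subseteq\Pi$ with $|S|\le k$ that maximizes $ESS(S)$. The maximum is denoted by $OPT_k$.

By *random strings* we mean that all letters are drawn independently from $\pi$. For an accuracy $0<\delta\le1/2$, our main assumption is
$$L\ge A\ell/\delta^2,\qquad n\pi_0^{\ell}\ge A\delta^{-2}\log^6N.\tag{1}$$
For uniform $\pi$ and fixed $\delta$, the second condition allows $\ell=\log_\sigma n-O(\log\log N)$.

A *model* is a linear combination of the functions $\psi_p$, $p\in\Pi$, on $\Sigma^L$. Models that differ by a constant are identified, and $V$ is the resulting vector space. A *$k$-model* is a combination of at most $k$ of these functions.

We use two markers $\#$ and $\$$, and let $\psi_q(s)$ count occurrences in $\#s\$$ when $q$ contains a marker. An *extended pattern* is either a letter, or a string $awb$ with
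$$a\in\Sigma\cup\{\#\},\qquad b\in\Sigma\cup\{\$\},\qquad w\in\Sigma^*,\qquad |w|\le\ell-2,$$
in which $a$ and $b$ are not both markers. It is *anchored* if it contains a marker.

The *core* of $awb$ is $w$. The core of a letter is a special symbol $\bot$, which has length $-1$ and counts as a substring of every core. A core $w'$ lies *$d$ below* $w$ if it is a substring of $w$ and $|w'|=|w|-d$.

The *patterns of a core* $w$ are the nonempty strings $\alpha w\beta$ with $\alpha,\beta\in\Sigma\cup\{\varepsilon\}$. The patterns of $\bot$ are the letters. A core has at most $\rho=(\sigma+1)^2$ patterns. Their counts span the counts of all extended patterns with that core, since $\psi_{aw\$}=\psi_{aw}-\sum_{b\in\Sigma}\psi_{awb}$, and symmetrically for $\#$.

Finally, for any function $g$ on strings, define
$$\Delta g(a)=g(a)-g(\varepsilon),\qquad \Delta g(awb)=g(awb)-g(aw)-g(wb)+g(w).$$
Then
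$$g(t)=g(\varepsilon)+\sum_{i\le j}\Delta g(t[i..j]),\tag{2}$$
because the terms with a given $j$ sum to $g(t[1..j])-g(t[1..j-1])$.

## 3 Methods

### 3.1 An Orthogonal Decomposition of the Counts

Give each extended pattern the weight $\omega(q)=L\pi(q)$, with the convention $\pi(\#)=\pi(\$)=1/L$. A vector $h$ indexed by extended patterns is *centered* if
$$\sum_{a\in\Sigma}\pi(a)h_{at}=0\quad\text{and}\quad\sum_{b\in\Sigma}\pi(b)h_{tb}=0$$
whenever the subscripts are extended patterns. For $f=\sum_q h_q\psi_q$ with $h$ centered, put $\|f\|^2=\sum_q\omega(q)h_q^2$. Lemma 1 shows that this defines an inner product on $V$.

The centered vectors supported on a single core $w$ give a subspace $V_w$, called a *block*. Blocks are mutually orthogonal. Let $P_w$ be the projection onto $V_w$, and put $\|f\|_1=\sum_w\|P_wf\|$.

**Lemma 1.**

(a) *Every model $f$ equals $\sum_qh_q\psi_q$ for exactly one centered $h$. On a random string, this sum has mean $0$ and variance $(1\pm3\sqrt{\ell/L})\|f\|^2$.*

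(b) *For every extended pattern $p$, the model $\psi_p$ is a sum of at most $d+1$ terms for each $d\ge0$. Each of these lies in a block $d$ below the core of $p$ and has norm at most $\theta^{d/2}\sqrt{\omega(p)}$. In particular, $\|\psi_p\|\le\|\psi_p\|_1=O(\sqrt{\omega(p)})$.*

*Proof.* For letters $a,b$ define
$$H_a=\psi_a-\pi(a)\psi_\varepsilon,\qquad H_{aw\$}=\psi_{aw\$}-\pi(a)\psi_{w\$},\qquad H_{\#wb}=\psi_{\#wb}-\pi(b)\psi_{\#w},$$
$$H_{awb}=\psi_{awb}-\pi(a)\psi_{wb}-\pi(b)\psi_{aw}+\pi(a)\pi(b)\psi_w .$$
Classifying the occurrences of $w$ by their two neighbors in $\#s\$$ gives
$$H_{awb}=\sum_{a',b'}\big([a'=a]-\pi(a)\big)\big([b'=b]-\pi(b)\big)\psi_{a'wb'},\tag{3}$$
where $[\cdot]$ is an indicator and $\#w\$$ never occurs. The other $H_q$ have the analogous expansion with one factor, up to a constant. These coefficient vectors are centered, are supported on the core of $q$, and have squared norm at most $\omega(q)$.

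Applying (2) to $t\mapsto\psi_t/\pi(t)$ gives
$$\psi_p=\sum_q\frac{\omega(p)}{\omega(q)}H_q+\text{(an affine function of }|s|),\tag{4}$$
where $q$ runs over the nonempty substrings of $p$, by position. For anchored $p$, one-sided telescoping gives (4) with $q$ restricted to the anchored substrings of length at least two. All these identities hold for every string of length at least $\ell$. They prove the existence of $h$. They also prove (b), since $\omega(p)/\omega(q)\le\theta^d$ when $d$ letters are deleted.

For the variance, split $\sum_q h_q\psi_q$ as $f_0+f_\#+f_\$$ according to the marker. The part $f_0$ has one term for each interval of at most $\ell$ positions. That term has mean zero in either end letter, given all other letters. Of two distinct intervals, one has an end outside the other, so the terms are uncorrelated. Hence the variance of $f_0$ lies between $(1-\ell/L)\|f_0\|^2$ and $\|f_0\|^2$.

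In the same way, $f_\#$ and $f_\$$ have mean zero and variances $\|f_\#\|^2$ and $\|f_\$\|^2$. They are independent. Only intervals within the last $\ell$ positions can correlate with $f_\$$, so $|\mathrm{Cov}(f_0,f_\$)|\le\sqrt{\ell/L}\,\|f_0\|\|f_\$\|$, and likewise for $f_\#$. The variance estimate follows. It implies uniqueness because $L\ge10\ell$. □

Let $\mathrm{var}(f)=\min_c\frac1n\sum_i(f(s_i)-c)^2$. We call the input strings *$\delta$-regular* if $\mathrm{var}(f)=(1\pm\delta)\|f\|^2$ for every model $f$.

**Lemma 2.** *Under (1), random strings are $\delta$-regular with probability at least $1-1/N$.*

*Proof.* Note that $\sigma^\ell\le\pi_0^{-\ell}\le n$ and $\ell=O(\log N)$. Choose an orthonormal basis of every block. Let $\xi(s)$ list the number $1$ and the values at $s$ of the basis elements in centered form. By Lemma 1, the eigenvalues of $\mathbf E\,\xi\xi^T$ lie in $1\pm\delta/4$. By Cauchy–Schwarz,
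$$\|\xi(s)\|^2\le1+\sum_q\frac{(\psi_q(s)-\mathbf E\psi_q)^2}{\omega(q)},$$
which is always $O(N^2)$.

Each $\psi_q$ is a sum of $O(\ell)$ binomial variables and has mean at most $\omega(q)$. Bernstein's inequality shows that, except with probability $N^{-10}$,
$$|\psi_q(s)-\mathbf E\psi_q|=O(\log^2N)\big(\sqrt{\omega(q)}+1\big)\quad\text{for all }q.\tag{5}$$
Under (5), each $q$ that is absent from $s$ or has $\omega(q)\ge1$ contributes $O(\log^4N)$. The sum of $1/\omega(q)$ over the $q$ that occur is at most $3\ell\pi_0^{-\ell}$. Thus $\|\xi(s)\|^2\le R=O(\pi_0^{-\ell}\log^5N)$.

Replace $\xi$ by zero when (5) fails. This changes $\mathbf E\,\xi\xi^T$ by $O(N^{-8})$. We use the matrix Chernoff bound [16]: if $\xi\in\mathbf R^D$, $\|\xi\|^2\le R$, and $\mathbf E\,\xi\xi^T$ has spectrum in $[\mu,\mu']$, then for $0<t<1$ the average of $n$ independent copies of $\xi\xi^T$ has spectrum in $[(1-t)\mu,(1+t)\mu']$, except with probability $2De^{-t^2n\mu/(3R)}$.

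Taking $t=\delta/4$, we get $\frac1n\sum_i(f(s_i)-c)^2=(1\pm\delta)(\|f\|^2+c^2)$ for all $c$ and all $f$ in centered form, with the stated probability. Now minimize over $c$. □

### 3.2 Rewriting a Model with Small Coefficients

The centered form of a model has small coefficients, but it spreads each pattern over all its substrings. The original form is sparse, but its coefficients may be huge. The next lemma gives a form with both advantages.

**Lemma 3.** *Let $f=\sum_{p\in S}c_p\psi_p$ with $S\subseteq\Pi$. There are random vectors $r^p$, indexed by extended patterns, and random integers $D_p\ge0$ such that:*

(a) *$\psi_p=\sum_qr^p_q\psi_q$ in $V$;*

(b) *if $r^p_q\ne0$, then the core of $q$ lies at most $D_p$ below the core of $p$, and $\mathbf E(D_p+1)^5=O(1)$;*

(c) *the vector $r=\sum_pc_pr^p$ satisfies $\mathbf E\sum_{|q|\ge2}\omega(q)r_q^2=O(\|f\|^2)$.*

*Proof.* We measure the effect of each word by inserting it between random flanks. We need enough flanks to control the variance, but few enough that long overlaps with $p$ are unlikely.

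Take two rooted trees of depth $\ell$. Each has $M_0=1$ and $M_i=8^{\lfloor\log_2i\rfloor}$ nodes at depth $i\ge1$, and nodes of equal depth have equally many children. Thus $(i/2)^3\le M_i\le i^3$ for $i\ge1$. Label the non-root nodes independently according to $\pi$. A branch of the first tree, read towards the root, is a *left flank* $x=x_\ell\cdots x_1$. A branch of the second, read from the root, is a *right flank* $z=z_1\cdots z_\ell$.

Fix a pair $x,z$. For a substring $t$ of a marked string $\#s\$$, form $\hat t\in\Sigma^*$ as follows. Delete the leading $\#$, or prepend $x$ if there is none. Delete the trailing $\$$, or append $z$ if there is none. Put $g_p(t)=\psi_p(\hat t)$, and let $r^p_q$ be the average of $\Delta g_p(q)$ over all pairs of branches.

The four strings in $\Delta g_p(awb)$ consist of $w$, one of two left parts, and one of two right parts. Occurrences of $p$ that miss the left part cancel, and so do those that miss the right part. Hence $\Delta g_p(awb)\ne0$ requires $p=uwv$, where $u$ is a nonempty suffix of $x$ or $xa$, and $v$ is a nonempty prefix of $z$ or $bz$. In particular $|w|\le\ell-2$. Since $\psi_p(s)=g_p(\#s\$)$, identity (2) now proves (a). The two single markers contribute only constants.

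Let $I_p$ be the length of the longest prefix of $p$ that is a suffix of some left flank. Define $J_p$ symmetrically, and put $D_p=I_p+J_p$. In the situation above, $w$ lies $(|u|-1)+(|v|-1)\le D_p$ below the core of $p$. For a letter $a$, the value $\Delta g_p(a)=\psi_p(xaz)-\psi_p(xz)$ is nonzero only if $|p|-1\le D_p$, and $\bot$ lies $|p|-1$ below the core of $p$. Moreover $\Pr(I_p\ge i)\le\sum_{j\ge i}j^3\theta^j$ for $i\ge1$, and likewise for $J_p$. This proves (b).

For (c), let $q=awb$. Then $r_q$ is the average of $\Delta g(q)$ for $g(t)=\sum_pc_p\psi_p(\hat t)$. All four strings involved have length at least $\ell$, and an affine function of their lengths cancels. By (3) and (4), we may therefore compute $r_q$ from the centered vector $h$ of $f$. The same cancellation as before gives
$$r_q=\sum_{\alpha\in\{a,\varepsilon\}}\ \sum_{\beta\in\{b,\varepsilon\}}\ \sum_{i,j}\pm Y^{ij}_{\alpha\beta}(q),\qquad Y^{ij}_{\alpha\beta}(q)=\operatorname*{avg}_{x,z}\ h_{x_i\cdots x_1\,\alpha w\beta\,z_1\cdots z_j}.$$
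Here $i\ge1$ if $\alpha=\varepsilon$ and $i\ge0$ otherwise, and likewise for $j$. We take $h$ to be zero on strings that are not extended patterns.

Each $Y$ is an average of $M_iM_j$ terms, one for each pair of nodes at depths $i$ and $j$. The product of two distinct terms has expectation zero. Indeed, suppose their left nodes differ. The label of the first node is then used only as the first letter of the first term, and $h$ is centered in that letter. The case of right nodes is symmetric. Therefore
$$\mathbf E\,Y^{ij}_{\alpha\beta}(q)^2=\frac1{M_iM_j}\sum_{u\in\Sigma^i,\ v\in\Sigma^j}\pi(u)\pi(v)\,h_{u\alpha w\beta v}^2 .$$

Fix $i$, $j$, and which of $a,b$ are omitted. Multiply by $\omega(q)$ and sum over $q$. The string $u\alpha w\beta v$ determines all its parts, and summing over an omitted symbol gives a factor at most $1+1/L\le2$. The result is at most $4\|f\|^2/(M_iM_j)$. By Minkowski's inequality,
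$$\Big(\mathbf E\sum_{|q|\ge2}\omega(q)r_q^2\Big)^{1/2}\le8\Big(\sum_iM_i^{-1/2}\Big)^2\|f\|=O(\|f\|).\qquad\square$$

**Corollary 1.** *If $|S|\le k$, then $\mathbf E\sum_{|q|\ge2}\sqrt{\omega(q)}\,|r_q|=O(\sqrt k\,\|f\|)$. Consequently, every $k$-model satisfies $\|f\|_1=O(\sqrt k\,\|f\|)$.*

*Proof.* The vector $r^p$ is supported on at most $(D_p+1)^2$ cores, so $r$ has $O(k)$ nonzero entries in expectation. The first claim follows from Lemma 3(c) and Cauchy–Schwarz. Letter counts lie in $V_\bot$, so $\|f\|_1\le\|P_\bot f\|+\sum_{|q|\ge2}|r_q|\,\|\psi_q\|_1$. Apply Lemma 1(b) and take expectations. □

### 3.3 Splitting a Model into Clusters

**Lemma 4.** *For every integer $W\ge1$, one can draw a random partition of the cores into clusters of size $2^{O(W)}$, such that a core and any given core $d$ below it are separated with probability at most $2d/W$.*

*Proof.* Choose a random residue modulo $W$. For a core $w$, let $m(w)$ be the integer with this residue such that $W\le|w|-m(w)<2W$. All cores with $m(w)\le0$ form one cluster.

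The *tokens* of any other core $w$ are the pairs $(v,j)$ with $|v|=m(w)$ and $1\le j\le\psi_v(w)$. There are $|w|-m(w)+1>W$ of them. Put all tokens in one random order. If the first token of $w$ is $(v,j)$, assign $w$ to a cluster named $v$. The members of this cluster contain $v$ and have fewer than $2W$ further letters, which bounds its size.

If $w'$ lies $d$ below $w$, then $m(w')\ne m(w)$ with probability at most $d/W$. If the two values are equal and positive, then $w'$ has all but $d$ of the tokens of $w$, and no others. Their first tokens then differ with probability at most $d/W$. □

For a cluster $C$, let $V_C$ be the sum of its blocks and $P_C$ the projection onto $V_C$. The *patterns of $C$* are the patterns of its cores.

**Lemma 5.** *Let $f$ be a $k$-model. Jointly with the partition, one can draw a decomposition $f=\sum_Cf_C$, in which $f_C$ uses $k_C$ patterns of $C$, such that $\sum_Ck_C\le k+X$ for a random integer $X\ge0$, and*
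$$\mathbf EX=O(k/W),\qquad \mathbf E\sum_C\|P_Cf-f_C\|_1=O(\sqrt k\,\|f\|/W).$$

*Proof.* Draw $r$ as in Lemma 3, independently of the partition. Let $f_C$ be the sum of $r_q\psi_q$ over the $q$ with core in $C$.

Call $p\in S$ *intact* if all cores at most $D_p$ below its core lie in one cluster. An intact pattern contributes exactly $c_p\psi_p$ to that cluster and nothing to the others. Any other pattern requires at most $\rho(D_p+1)^2$ patterns in total; let $X$ be the sum of these quantities. Given the trees, $p$ fails to be intact with probability at most $(D_p+1)^2\cdot2D_p/W$. Hence $\mathbf EX=O(k/W)$.

Put $e_C=f_C-P_Cf_C$. Then $P_Cf-f_C=P_C\sum_{C'}e_{C'}-e_C$, so
$$\sum_C\|P_Cf-f_C\|_1\le2\sum_C\|e_C\|_1 .$$
By Lemmas 1(b) and 4, the expectation of the last sum, given $r$, is at most
$$\sum_{|q|\ge2}\sqrt{\omega(q)}\,|r_q|\sum_{d\ge1}(d+1)\theta^{d/2}\,\frac{2d}W .$$
Corollary 1 completes the proof. □

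### 3.4 Finding a Near-Optimal Set of Patterns

Let $\bar y$ be the mean of the $y_i$. Define $f_y\in V$ by $\langle f_y,f\rangle=\frac1n\sum_i(y_i-\bar y)f(s_i)$ for all $f\in V$, and put
$$\Phi(f)=2\langle f_y,f\rangle-\|f\|^2 .$$
Over the span of a set $S$, the maximum of $\Phi$ equals the maximum of $\langle f_y,f\rangle^2/\|f\|^2$, while $ESS(S)/n$ equals the maximum of $\langle f_y,f\rangle^2/\mathrm{var}(f)$. On $\delta$-regular strings it thus suffices to find a $k$-model with $\Phi\ge(1-O(\delta))\Phi^*$, where $\Phi^*$ is the maximum of $\Phi$ over $k$-models.

We assume $f_y\ne0$ and fix a maximizer $f^*$. Then $\langle f_y,f^*\rangle=\|f^*\|^2=\Phi^*$. Put $W_0=\lceil A/\delta^2\rceil$, and let $Z=2^{O(1/\delta^2)}$ be $\rho$ times the bound on the cluster size for $W=W_0$. There are two cases.

**Few Patterns.** Suppose $k<2Z/\delta$. Draw clusters with $W=\lceil Ak/\delta\rceil$, and define
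$$\Phi_C(g)=2\langle f_y,g\rangle-(1+\delta)\|P_Cg\|^2-(1+1/\delta)\,k\,\|g-P_Cg\|^2 .$$
For every cluster $C$ and every set $T$ of at most $k$ of its patterns, maximize this concave quadratic over the span of $T$. By dynamic programming, choose one possibly empty set per cluster, with total size at most $k$, to maximize the sum of these maxima.

**Lemma 6.** *With probability at least $0.9$, the chosen maximizers $g_C$ satisfy $\Phi(\sum_Cg_C)\ge(1-O(\delta))\Phi^*$.*

*Proof.* At most $k$ of the $g_C$ are nonzero, so
$$\Big\|\sum_Cg_C\Big\|^2\le(1+\delta)\sum_C\|P_Cg_C\|^2+(1+1/\delta)\,k\sum_C\|g_C-P_Cg_C\|^2 .$$
Thus $\Phi(\sum_Cg_C)\ge\sum_C\Phi_C(g_C)$.

Apply Lemma 5 to $f^*$. By Markov's inequality, with probability at least $0.9$ we have $X=0$ and $\sum_C\|P_Cf^*-f_C\|\le\delta\|f^*\|/\sqrt k$. The $f_C$ are then a feasible choice, and
$$\sum_C\|P_Cf_C\|^2\le(1+\delta)^2\|f^*\|^2,\qquad\sum_C\|f_C-P_Cf_C\|^2\le\delta^2\|f^*\|^2/k .$$
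Hence $\sum_C\Phi_C(f_C)\ge(1-O(\delta))\Phi^*$. □

**Many Patterns.** Suppose $k\ge2Z/\delta$, and draw clusters with $W=W_0$. Small errors from many clusters can now accumulate in one block, so we reserve some patterns to cancel them.

Let $U^2$ be the sum of the $k$ largest values $\|P_wf_y\|^2$, or of all of them if there are fewer. Treating these blocks and the others separately gives
$$|\langle f_y,e\rangle|\le U\big(\|e\|+\|e\|_1/\sqrt k\big)\qquad(e\in V).\tag{6}$$
With Corollary 1, this shows $\Phi^*=O(U^2)$. Conversely, the $\lfloor k/\rho\rfloor$ largest blocks of $f_y$ form a $k$-model, so $\Phi^*\ge U^2/(2\rho)$.

Put $\tau=\delta U/\sqrt k$. An *option* for $C$ is a triple $(T,g,F)$, where $T$ is a set of patterns of $C$, $g$ is in the span of $T$, and $F\in V_C$. Its *value* is $\Phi(F)$, and its *cost* is $|T|+\|F-g\|_1/\tau$.

**Lemma 7.** *Given options for distinct clusters, with total cost at most $k$ and total value $v\ge0$, one can construct a $k$-model $f$ with $\Phi(f)\ge v-O(\delta U^2)$.*

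*Proof.* Let $F$ and $g$ be the sums over the options, and put $e=F-g$. By orthogonality, $\Phi(F)=v$. Form $f$ by adding to $g$ every block $P_we$ of norm at least $\rho\tau$. Such a block needs at most $\rho\le\|P_we\|/\tau$ patterns, so $f$ is a $k$-model.

The remainder $e'=F-f$ satisfies $\|e'\|_1\le k\tau$ and $\|e'\|^2\le\rho\tau\|e'\|_1\le\rho\delta^2U^2$. By (6), $|\langle f_y,e'\rangle|=O(\delta U^2)$. Since $v\ge0$,
$$\|F\|^2\le2\langle f_y,F\rangle\le2\sqrt{\Phi^*}\,(\|F\|+\|e'\|)+O(\delta U^2),$$
so $\|F\|=O(U)$. Expanding $\Phi(F-e')$ proves the claim. □

To find good options, consider every $C$, every $T$, and every multiple $B$ of $\delta$ with $|T|+\delta\le B\le2Z$. We call $B$ the *budget*. Maximize the value subject to cost at most $B$ and $\|F\|\le AU$, to additive accuracy $\delta U^2/k$. This is a convex program in $(g,F)$.

Choosing at most one of the resulting options per cluster is a multiple-choice knapsack problem. We solve its linear relaxation with total budget $k-2Z$. Sorting and a greedy scan give an optimal solution that is fractional in at most one cluster [17, Ch. 11]. In that cluster we take the most valuable option, or none if all values are negative. The total budget is now at most $k$, and the value has not decreased.

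**Lemma 8.** *With probability at least $0.9$, the chosen options have total value at least $(1-O(\delta))\Phi^*$.*

*Proof.* Lemma 5 gives options with $g=f_C$ and $F=P_Cf^*$. Their total value is $\Phi^*$. Their total cost is at most $k$ plus a nonnegative variable of mean $O(k/(\delta W_0))$. With probability at least $0.9$, it is therefore at most $(1+\delta)k$.

If an option costs more than $Z$, replace $T$ by all patterns of $C$ and $g$ by $F$. This keeps the value and reduces the cost to at most $Z$.

Next discard all options of cost less than $1$. They have $T=\emptyset$, so the sum $e$ of their models $F$ satisfies $\|e\|_1\le2k\tau$ and $\|e\|^2\le2k\tau^2$. By (6), we lose $O(\delta U^2)$ in value.

At most $2k$ options remain. Give each the least budget that is at least its cost plus $\delta$. The budgets total at most $(1+\delta)(1+2\delta)k$. The computed options with the same $C,T,B$ have total value at least $\Phi^*-O(\delta U^2)$. Scaling this selection by $1-O(\delta)$ makes it feasible for the relaxation, since $2Z\le\delta k$. Finally, $U^2=O(\Phi^*)$. □

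---

**Algorithm 1:** Approximation scheme for $k$-pattern linear regression.

**Input:** $(s_1,y_1),\dots,(s_n,y_n)$, $\ell$, $k$, $\delta$
**Output:** a set of at most $k$ patterns

1. Compute $f_y$.
2. **If** $k<2Z/\delta$, draw clusters with $W=\lceil Ak/\delta\rceil$, maximize each $\Phi_C$, and combine the results by dynamic programming.
3. **Otherwise**, draw clusters with $W=W_0$, compute the options, solve the knapsack relaxation, and apply Lemma 7.
4. **Return** the patterns of the resulting model.

---

**Theorem 1.** *Under (1), random strings have the following property with probability at least $1-1/N$. For every $y\in\mathbf R^n$ and every $k$, Algorithm 1, run with $\delta$ divided by a suitable constant, returns a set $S\subseteq\Pi$ with $|S|\le k$ such that*
$$ESS(S)\ge(1-\delta)\,OPT_k$$
*with probability at least $0.9$. Its running time is $O(N)+2^{2^{O(1/\delta^2)}}n$.*

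*Proof.* The guarantee follows from Lemmas 2 and 6–8. The trees of Lemma 3 are used only in the analysis.

To compute $f_y$ we need $\sum_i(y_i-\bar y)\psi_q(s_i)$ for every extended pattern $q$. One scan gives these sums for the anchored patterns and the patterns of length $\ell$. The others follow from $\psi_q=\psi_{q\$}+\sum_{b\in\Sigma}\psi_{qb}$. This takes $O(N+\sigma^\ell)$ time. There are $O(\sigma^\ell)$ cores, each with $O(W)$ tokens, and each pattern involves $O(\ell^2)$ blocks.

With few patterns, we solve $2^{O(k^2/\delta)}$ quadratic problems of dimension at most $k$ per cluster, and $k\le2^{O(1/\delta^2)}$.

With many patterns, we solve $O(2^ZZ/\delta)$ convex programs of dimension at most $2Z$ per cluster. Each feasible region contains a ball of radius $\Omega(\delta\tau/(\ell\sqrt Z))$ about the origin and lies in a ball of radius $O(U+Z\tau)$. The objective is $O(U^2)$ in absolute value there. Since $\log k=O(\ell)$, the ellipsoid method reaches the required accuracy in $(Z/\delta)^{O(1)}\ell^3$ time.

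In both cases the work after the scan is $2^{2^{O(1/\delta^2)}}\sigma^\ell\ell^3$. By (1), $\sigma^\ell\ell^3=O(n)$. □

### 3.5 Forward Selection

Consider the following form of the procedure of [1]. At each step, solve the single-pattern problem of [6] for the current residuals, with the extended patterns as candidates. Add the best candidate and refit all coefficients. An anchored pattern can be replaced by $\sigma+1$ ordinary ones, so $t$ steps use at most $(\sigma+1)t$ patterns of $\Pi$. Given Corollary 1, the analysis is the standard one for greedy approximation [18].

**Theorem 2.** *On $\tfrac12$-regular strings, for all $y$, $k$ and $t$, the fit after $t$ steps has explained sum of squares at least $\frac{t}{t+Ak}OPT_k$.*

*Proof.* Subtract the mean from all vectors in $\mathbf R^n$. Let $\hat y$ be the fitted vector of an optimal $k$-model $f$, so that $n\|f\|^2\le2\,OPT_k$. By Corollary 1, the centered vector of $f$ satisfies $\sum_q|h_q|\sqrt{\omega(q)}=O(\sqrt k\|f\|)$. By Lemma 1(b), the count vector of $q$ has length $O(\sqrt{n\omega(q)})$. So $\hat y$ is a combination of normalized count vectors whose coefficients have absolute sum $O(\sqrt{k\,OPT_k})$.

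Let $\hat y_t$ be the current fit, $e_t$ its residual, and $G_t=OPT_k-\|\hat y_t\|^2$. Since $e_t\perp\hat y_t$,
$$G_t=\|e_t\|^2-\|e_t-(\hat y-\hat y_t)\|^2\le2\,e_t\cdot\hat y .$$
If $G_t>0$, some candidate therefore reduces the residual sum of squares by at least $G_t^2/(Ak\,OPT_k)$. While the gaps remain positive, $1/G_{t+1}\ge1/G_t+1/(Ak\,OPT_k)$. The claim follows from $G_0=OPT_k$. □

### 3.6 More Patterns than Strings

Condition (1) makes every prefix and suffix of length $\ell$ common in the sample. This is unnecessary when strings are read cyclically, which adds fewer than $\ell$ starting positions per string.

**Theorem 3.** *Suppose occurrences are counted cyclically. For each $k$ with*
$$\min(n,\,N\pi_0^\ell)\ge A\delta^{-2}k\log^{10}N,$$
*the guarantee of Theorem 1 holds without (1), with running time $2^{2^{O(1/\delta^2)}}N$.*

*Proof.* Apply (3), (4) and the identity of Lemma 3(a) to the string $s^t$, divide by $t$, and let $t\to\infty$. We obtain the same identities for cyclic counts, with the anchored terms deleted. The proof of Lemma 1 now gives variance exactly $\|f\|^2$. In Lemma 3(c), the unanchored $r_q$ involve only unanchored entries of $h$. So Sections 3.2–3.4 apply with anchored patterns omitted, and now $\sigma^\ell\ell^3=O(N)$.

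Regularity is needed only for $k$-models, which have $O(k\ell^2)$ nonzero coordinates. The vector $\xi$ of Lemma 2 now satisfies $\mathbf E\,\xi\xi^T=I$ and $\|\xi\|^2=O(N^3)$. Under (5), its entries are at most $K=O(\log^2N)(1+(L\pi_0^\ell)^{-1/2})$. Replace $\xi$ by zero when (5) fails, and multiply by the inverse square root of the new second moment matrix. This moves each remaining vector by $O(N^{-5})$. Pad it to dimension $N$ with independent random signs.

We now use the restricted isometry theorem [19, Thm. 12.31]. Suppose $\xi\in\mathbf R^N$ has second moment matrix $I$ and entries bounded by $K$, and $n\ge A\delta^{-2}K^2m\log^4N$. Then, except with probability $N^{-2}$, we have $\frac1n\sum_i(\xi_i\cdot c)^2=(1\pm\delta/2)\|c\|^2$ for every $c$ with at most $m$ nonzero entries. Our hypothesis allows $m=O(k\ell^2)$, and we conclude as in Lemma 2. □

## 4 Computational Hardness

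We return to ordinary counts. Let $\pi$ be uniform on $\Sigma=\{0,\dots,63\}$. We first construct a matrix that serves as a switch.

A *line* of a $\sigma\times\sigma$ matrix is a row or a column. Designate two or three lines, including at least one row and one column. The number of their crossings is one less than the number of lines. Let $Q$ be zero off these lines and $-2$ at the crossings. On each designated line, fill the remaining entries with three zeros, two copies of $-1$, and distinct integers from $\{1,\dots,\sigma\}$. Let $\mu\le3\sigma$ be the number of nonzero entries of $Q$. A matrix is *additive* if its entries have the form $\alpha_a+\beta_b$.

**Lemma 9.** *Adding $1$ along every designated line gives a matrix with $\mu+1$ nonzero entries. Adding any nonzero additive matrix gives at least $\mu+1$.*

*Proof.* Shifting a designated line by $t\ne0$ increases the number of its nonzero entries outside the crossings. The increase is $1$ if $t=1$, is $3$ if $t=2$, and is at least $2$ otherwise. A crossing vanishes exactly when its two shifts sum to $2$. This gives the first claim.

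It also gives the second claim when only designated lines are shifted. Removing one crossing costs at least $2$. Removing two requires three nonzero shifts or a shift equal to $2$, and so costs at least $3$.

In general, suppose $E$ is additive and $Q+E$ has at most $\mu$ nonzero entries. Then $E$ has at most $6\sigma$, so some row of $E$ has at most six. Normalize $\alpha$ to vanish on that row. At most six columns are then shifted. Each shifted row of $E$ has at least $58$ nonzero entries, so at most six rows are shifted. A shifted line that is not designated creates at least $64-6-2=56$ nonzero entries. However, at most $6+2$ entries vanish on each designated line, and hence at most $24$ in total. So only designated lines are shifted, and $E=0$. □

The randomized Exponential Time Hypothesis, a variant of the hypothesis of [20], states that 3-SAT on $m$ variables has no bounded-error algorithm running in $2^{o(m)}$ time.

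**Theorem 4.** *Let $\pi$ be uniform on 64 letters. Under the randomized Exponential Time Hypothesis, no algorithm achieves the guarantee of Theorem 1 in $2^{2^{o(1/\sqrt\delta)}}N^{O(1)}$ time. Moreover, on random strings satisfying (1), with arbitrary $y$ and $k$, minimizing $RSS$ within any constant factor is NP-hard under randomized reductions.*

*Proof.* Write $vc(G)$ for the size of a minimum vertex cover. For some $\gamma>0$, it is NP-hard to distinguish $vc(G)\le t$ from $vc(G)\ge t+\gamma\nu$, given $t$ and a cubic graph $G$ on $\nu$ vertices [21].

*Construction.* Orient $G$ so that all indegrees and outdegrees are $1$ or $2$. To do so, add a vertex adjacent to all others, follow an Euler tour, and remove the added vertex. Put $\lambda=\lceil\log_2\nu\rceil$, $m=2\lambda+1$ and $\ell=m+2$.

Represent a vertex $x$ by $w_x=\langle x\rangle0\langle x\rangle$, where $\langle x\rangle$ is its $\lambda$-bit code. Name its outgoing arcs by distinct letters from $\{2,3\}$ and its incoming arcs by distinct letters from $\{4,5\}$. For an arc from $x$ to $x'$, named $b$ at $x$ and $a$ at $x'$, form the string $w_x\,b\,a\,w_{x'}$. Its substrings of length $m$ are *nodes*. Its substrings of length $m+1$ are *links*, each joining two consecutive nodes.

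Every inner node contains $\langle x\rangle b$ or $a\langle x'\rangle$, which determines its arc and its position. So the nodes and links form a graph $G'$, obtained from $G$ by subdividing each edge $m+1$ times. Subdividing an edge twice increases $vc$ by one. Thus, with $t'=t+3\nu(m+1)/4$, we must distinguish $vc(G')\le t'$ from $vc(G')\ge t'+\gamma\nu$.

For a node $w$, designate row $a$ if $aw$ is a link, and column $b$ if $wb$ is a link. Let $Q_w$ and $\mu_w$ be as in Lemma 9. For other strings of length $m$, put $Q_w=0$ and $\mu_w=0$. Define
$$g=\sum_{w,a,b}Q_w(a,b)\,\psi_{awb}+\sum_{\text{links }v}\psi_v,\qquad k=t'+\sum_w\mu_w .$$
Take $L=\nu^2$, $n=\nu\sigma^\ell$, and $\delta=c/\ell^2$ for a small constant $c$. Then $N=\nu^{O(1)}$, and (1) holds for large $\nu$. Draw random strings and set $y_i=g(s_i)$.

Put $\kappa=L\sigma^{-\ell}$. The function $g$ is a sum of $L$ bounded terms, one per starting position. Each is nonzero with probability $O(\nu\ell\sigma^{-\ell})$, and terms at distance at least $\ell$ are independent. By Lemma 1, $\|g\|^2=O(\nu\ell^2\kappa)$.

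*A small cover gives a good fit.* Start from a cover of $G'$ of size at most $t'$. While the set contains two adjacent nodes, remove one of the two that has degree two. Each removal uncovers at most one link. We end with an independent set whose size, plus the number of uncovered links, is at most $t'$.

For each node $w$ of this set, add $1$ along the designated lines of $Q_w$ and delete the links at $w$ from $g$. By Lemma 9, the result is a $k$-model $f$. It differs from $g$ by $O(\nu\ell)$ anchored counts, each of norm $O(\sigma^{-\ell/2})$. Hence $\|f-g\|^2=O(\ell^2\kappa)$.

*A good fit gives a small cover.* Let $f$ be any $k$-model. Write $f-g=\sum_pe_p\psi_p$ by subtracting coefficients, and let $h$ be the centered vector of $f-g$. By (3) and (4), the matrix $(h_{awb})_{a,b\in\Sigma}$ is obtained by centering the rows and columns of a matrix $(d_{awb})$, where
$$d_q=e_q\quad(|q|=\ell),\qquad d_q=e_q+\frac1\sigma\sum_{a\in\Sigma}(e_{aq}+e_{qa})\quad(|q|=\ell-1).$$
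The kernel of this centering map consists of the additive matrices.

Fix a small constant $\zeta>0$. Call a core $w$ of length $m$ or $m-1$ *bad* if $|h_{awb}|>\zeta$ for some letters $a,b$. Let $B$ be the number of bad cores. Then $\|f-g\|^2\ge\zeta^2\kappa B$. Call a core $w$ of length $m$ *heavy* if $f$ uses more than $\mu_w$ patterns $awb$.

If $w$ has length $m$ and is neither bad nor heavy, then $f$ uses exactly $\mu_w$ patterns $awb$, and all $e_{awb}=O(\zeta)$. This is immediate when $w$ is not a node. For a node, Lemma 9 gives two facts:

- After centering, $Q_w$ has positive distance from the matrices supported on any other set of at most $\mu_w$ entries.
- Centering is injective on the matrices supported within the support of $Q_w$.

There are only finitely many matrices $Q_w$ and supports, so the constants are uniform, and the assertion follows.

Now consider a link $awb$, and write $\bar a=a+6$ and $\bar b=b+6$. Suppose $w$ is not bad, and none of $aw,\bar aw,wb,w\bar b$ is bad or heavy. The formula for $d$ gives
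$$e_{awb}-e_{\bar awb}-e_{aw\bar b}+e_{\bar aw\bar b}=O(\zeta).$$
In $g$, these four patterns have coefficients $1,0,0,0$. So $f$ uses at least one of them.

We therefore obtain a cover of $G'$ as follows. For each heavy or bad core of length $m$, erase the bars and take the result if it is a node. For each pattern of length $\ell-1$ in $f$, erase the bars and take an end of the result if it is a link. For each bad core of length $m-1$, take an end of each of the at most $36$ links with that core.

If there are $H$ heavy cores, then $f$ uses at least $\sum_w\mu_w+H-3\sigma B$ patterns of length $\ell$. It thus uses at most $t'-H+3\sigma B$ patterns of length $\ell-1$, and the cover has size at most $t'+O(B)$. Hence $vc(G')\ge t'+\gamma\nu$ forces $\|f-g\|^2=\Omega(\nu\kappa)$ for every $k$-model $f$.

*Conclusion.* By Lemma 2, with high probability the least $RSS$ is $O(n\ell^2\kappa)$ in the first case and $\Omega(n\nu\kappa)$ in the second. This proves NP-hardness. Also $RSS(\emptyset)=O(n\nu\ell^2\kappa)$, so a $(1-\delta)$-approximation of $OPT_k$ distinguishes the two cases when $c$ is small. The running time in the statement would be $2^{2^{o(\ell)}}\nu^{O(1)}=2^{\nu^{o(1)}}$, contradicting the hypothesis. □

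## 5 Discussion

On random strings satisfying (1), regression with any number of substring patterns can be approximated arbitrarily well in linear time. For 64 letters, exact optimization is hard, and the dependence on the accuracy is $2^{2^{(1/\delta)^{\Theta(1)}}}$ under the stated hypothesis. Theorem 4 also explains why the guarantee concerns explained variance and not the ratio of residuals.

These results are asymptotic, and we report no experiments. The constants make Algorithm 1 impractical. Genomic letters are not independent, and the yeast data of [6] do not satisfy (1). Theorem 2 is the result closest to practice, since it concerns a variant of an existing procedure and needs regularity only up to a constant factor.

It remains open whether the scheme extends to Markov sources or to patterns of unrestricted length, whose counts need not concentrate. It is also open whether Theorem 4 holds for four letters, and what the correct power of $1/\delta$ is.
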